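# The Cost of Simulating the Zig-Zag Process: Poisson Thinning and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the negative log density of a target on $\mathbb R^d$ has Hessian bounded by one in operator norm. The canonical Zig-Zag process then makes $O(d)$ switches per unit time, while the best known exact implementations evaluate of order $d^{5/4}$ partial derivatives. We ask how much of this overhead can be removed.

We first show that $d^{5/4}$ is optimal for Poisson thinning whose rate bounds hold for every target consistent with the evaluations made. This is true in stationarity, for horizons between $1$ and $\exp(d^{1/3})$, on every target that satisfies the Hessian bound with a fixed margin. We then show that such thinning is not the cheapest way to be exact. A randomised algorithm simulates the process without error, from any initial condition, with $O(d^{19/16}\log d)$ expected evaluations per unit time. Finally, linear cost is impossible. From one particular initial condition, every algorithm needs $\Omega(d^{13/12}/\sqrt{\log d})$ partial derivatives on its worst target, even if the condition number is at most two and a total variation error of $1/10$ is allowed. The optimal exponent thus lies strictly between $1$ and $5/4$. We do not determine its value.

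*Keywords:* piecewise deterministic Markov process, exact simulation, Poisson thinning, oracle complexity, Bernoulli factory.

## 1. Introduction

The Zig-Zag sampler of Bierkens, Fearnhead and Roberts (2019), henceforth BFR, has two computational attractions. Its trajectories can be generated with no discretisation error, and each step needs only one partial derivative of the negative log density $\Psi$. Both come from Poisson thinning (Lewis and Shedler, 1979): switches are proposed at a rate that exceeds the true one, and a partial derivative decides whether each proposal is kept.

Rejected proposals are the price of this construction. When only a bound on the Hessian is known, BFR's Algorithm 2 lets the rate bound of every coordinate grow with slope $\sqrt d$. Any one partial derivative can change this fast, although few can do so together. The resulting cost is of order $d^{5/4}$ per unit time, against $O(d)$ actual switches. BFR list the simulation of the switching times as the first challenge for their method, and point to the tightness of the bounds as the deciding factor.

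This paper studies how far that cost can be reduced, for the canonical process with $\|\nabla^2\Psi\|\le1$ and no sub-sampling. There are three results.

1. **Better certified bounds cannot help** (Section 3). Call a rate bound *certified* if it holds for all admissible targets that agree with the evaluations made so far. In stationarity, and for horizons in $[1,\exp(d^{1/3})]$, thinning with certified bounds costs $\Omega(d^{5/4})$ per unit time on every target with a fixed margin in the Hessian bound. BFR's Algorithm 2 attains this order.
2. **Exactness does not require certified bounds** (Section 4). There is an exact algorithm with expected cost $O((1+T)d^{19/16}\log d)$ up to time $T$, for every such target and every initial condition.
3. **No algorithm has linear cost** (Section 5). From one fixed initial condition, one unit of time costs $\Omega(d^{13/12}/\sqrt{\log d})$ partial derivatives in the worst case over targets of condition number two. The algorithm may be randomised and approximate, may query anywhere, and receives exact real answers.

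The closest earlier results are upper bounds for versions of the process with refreshment. Lu and Wang (2022) obtain a complexity of order $d^{3/2}$ in the dimension. The windowed thinning of Lu and Luo (2026) uses of order $d^{5/4}$ partial derivatives per unit time, which is the best rate we know of. Chevallier (2026) studies a barrier of order $\sqrt d$ for piecewise deterministic samplers. We know of no earlier superlinear lower bound on the number of partial derivatives. Sharper rate bounds are available when $\Psi$ has more structure (Sutton and Fearnhead, 2023). Estimated bounds were used by Pakman et al. (2017), at the price of a bias.

Several of our tools come from elsewhere. The dimension count in Section 3 is the classical one for widths of a Euclidean ball (Pinkus, 1985). Section 4 uses random sketches to find large coordinates (Charikar, Chen and Farach-Colton, 2002) and derivative estimates from random perturbations (Spall, 1992; Nesterov and Spokoiny, 2017). Making an accurate sampler exact by a rare, expensive correction is also a known device (Göbel et al., 2024). Section 5 ends with a change of measure familiar from adaptive sensing (Arias-Castro, Candès and Davenport, 2013).

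### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$ norm and $\|\cdot\|$ for the operator norm. The standard basis vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. For a set $I$ of coordinates, $g_I$ agrees with $g$ on $I$ and vanishes elsewhere. The letters $c,C$ denote positive absolute constants that may change from line to line, and $o(1)$ refers to $d\to\infty$. Parameters such as $h$ are local to each section.

## 2. The Zig-Zag process

### 2.1. Construction

Let $\mathcal C$ be the set of $\Psi\in C^2(\mathbb R^d)$ with $\|\nabla^2\Psi\|\le1$ everywhere and $e^{-\Psi}$ integrable. A general Hessian bound $L$ reduces to this case on rescaling space and time by $\sqrt L$.

The canonical Zig-Zag process $(\Xi,\Theta)$ lives on $\mathbb R^d\times\{-1,1\}^d$. It satisfies $\dot\Xi=\Theta$, and $\Theta_i$ changes sign at rate
$$\lambda_i(\xi,\theta)=(\theta_i\partial_i\Psi(\xi))^+ .$$
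Equivalently, take independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_d$ on $\mathbb R_+^2$. Component $i$ switches at time $t$ when $\Pi_i$ has a point $(t,u)$ with $u<\lambda_i(t):=\lambda_i(\Xi(t),\Theta(t-))$.

The product $\mu$ of $\pi\propto e^{-\Psi}$ and the uniform law on velocities is invariant (BFR, Theorem 2.2). Since $|\Theta|=\sqrt d$,
$$|\nabla\Psi(\Xi(t))-\nabla\Psi(\Xi(s))|\le\sqrt d\,|t-s|. \tag{1}$$

### 2.2. Cost of simulation

An algorithm is given the initial condition, a horizon $T$ and a class containing $\Psi$. It chooses pairs $(\xi,i)$ adaptively and receives $\partial_i\Psi(\xi)$. Its cost $N$ is the number of these evaluations; arithmetic and random numbers are free. It is *exact* if its output has the law of $(\Xi,\Theta)$ on $[0,T]$.

We will need two estimates. The first is known (Negrea, 2022).

**Lemma 2.1.** *Let $\Psi\in\mathcal C$.*

*(i) For all $u\in\mathbb R$, $\mathbb E_\pi e^{u\partial_i\Psi}\le e^{u^2/2}$. In particular $\mathbb E_\pi|\partial_i\Psi|\le1$.*

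*(ii) From any initial condition, the expected number of switches in $[0,T]$ is at most $d(1+5T/4)$.*

*Proof.* For (i), exponentiate and integrate the inequality $-\Psi(\xi-ue_i)\ge-\Psi(\xi)+u\partial_i\Psi(\xi)-u^2/2$.

For (ii), consider $\sum_i\min(\lambda_i,1)$, which lies in $[0,d]$. Between switches it grows at speed at most $\|\nabla^2\Psi\,\Theta\|_1\le d$. A switch of component $i$ sets $\lambda_i$ to zero. Hence
$$\mathbb E\int_0^T\sum_i\lambda_i\min(\lambda_i,1)\,dt\le d+dT.$$
Now use $\lambda\le\lambda\min(\lambda,1)+1/4$. ∎

## 3. Computational bounds

### 3.1. Certified thinning

A *thinning algorithm* builds the trajectory forwards in time. It proposes a switch of component $i$ at a predictable rate $M_i(t)$, evaluates $\partial_i\Psi(\Xi(t))$, and accepts with probability $\lambda_i(t)/M_i(t)$.

To improve its bounds, it may at any time make further *scalar evaluations* at arbitrary points. Each costs one unit and returns a chosen linear combination of $\Psi$ and its first and second derivatives at one point. Function values and directional derivatives are examples.

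The bounds are *certified for* a class $\mathcal F$ if
$$M_i(t)\ge\big(\Theta_i(t-)\,\partial_i\Psi'(\Xi(t))\big)^+$$
for every $\Psi'\in\mathcal F$ that agrees with all evaluations made before time $t$.

BFR's Algorithm 2, with the identity as dominating matrix, uses $M_i=(a_i+\sqrt d\,s_i)^+$. Here $a_i$ is the last computed value of $\Theta_i\partial_i\Psi$ and $s_i$ is the time since it was computed. By (1), these bounds are certified for $\mathcal C$.

**Proposition 3.1.** *For $\Psi\in\mathcal C$ and initial law $\mu$, this algorithm has $\mathbb EN\le d+4d^{5/4}T$.*

*Proof.* The process $Y=M_i-a_i^+$ is non-negative, starts at zero, grows at speed at most $\sqrt d$, and is reset to zero at rate $M_i\ge Y$. Therefore
$$0\le\mathbb EY(T)^2\le\mathbb E\int_0^T(2\sqrt d\,Y-Y^3)\,dt.$$
Jensen's inequality gives $\mathbb E\int_0^TY\,dt\le\sqrt2\,d^{1/4}T$. Treating $a_i>0$ and $a_i\le0$ separately, (1) gives $M_i\le|\partial_i\Psi(\Xi(t))|+2Y$. Apply Lemma 2.1(i), sum over $i$, and add the $d$ initial evaluations. ∎

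### 3.2. Optimality among thinning algorithms

**Theorem 3.2.** *Let $d$ be sufficiently large, $\Psi\in\mathcal C$, $0<\eta\le1$ and $1\le T\le\exp(d^{1/3})$. Suppose $\mathcal F$ contains $\Psi+\delta$ for every $\delta\in C_c^\infty(\mathbb R^d)$ with $\|\nabla^2\delta\|\le\eta$. Then any thinning algorithm with bounds certified for $\mathcal F$, run on $\Psi$ with initial law $\mu$, satisfies*
$$\mathbb EN\ge c\,\eta\,d^{5/4}T.$$

For example, the bound holds on the Gaussian with Hessian $\frac34I$, even if the algorithm is told that $\frac12I\preceq\nabla^2\Psi\preceq I$.

Put $h=d^{-1/4}$ and $r=\sqrt d\,h=d^{1/4}$. We first show that the trajectory does not return to places where old evaluations could be reused.

**Lemma 3.3.** *With probability $1-o(1)$, uniformly over such $\Psi$ and $T$, we have $|\Xi(lh)-\Xi(kh)|>4r$ for all integers $0\le k<l\le T/h$ with $l-k\ge9$.*

*Proof.* Let $G$ be the event that $\|\nabla\Psi(\Xi(t))\|_\infty\le r/128$ throughout $[0,T]$. Use (1) and Lemma 2.1(i) on a time grid of mesh $d^{-1/2}$ to obtain
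$$\mathbb P(G^c)\le2d(T\sqrt d+1)e^{-(r/128-1)^2/2}=o(1).$$

Fix $s=kh$ and $t=lh$. Call a time $u\in(s,t)$ *aimed* for component $i$ if
$$|\Xi_i(u)-\Theta_i(u-)(t-u)-\Xi_i(s)|\le8h.$$
For $\epsilon=\pm1$, the function $u\mapsto\Xi_i(u)-\epsilon(t-u)$ is monotone and has speed $2$ while $\Theta_i=\epsilon$. The aimed times of each component therefore have measure at most $16h$.

Let $S$ count the switches made at aimed times, and let $\bar S$ be its compensator. On $G$ we have $\bar S\le16hdr/128=d/8$. Since $\mathbb Ee^{S-(e-1)\bar S}\le1$,
$$\mathbb P(S\ge3d/4,\ G)\le e^{-d/2}.$$

If $|\Xi(t)-\Xi(s)|\le4r$, at least $3d/4$ components have a net displacement of at most $8h<t-s$. Each of these has switched, and its last switch was at an aimed time. So $S\ge3d/4$. A union bound over $k,l$ finishes the proof. ∎

*Proof of Theorem 3.2.* Let $W=\lfloor T/h\rfloor$. For $0\le k<W$, let $z_k=\Xi(kh)$, and let $N_k$ count the evaluations made within distance $2r$ of $z_k$ during the whole run.

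Take a smooth radial function $\chi$, with a profile independent of $d$, that equals one on the unit ball and is supported inside the ball of radius two. For $v\in\mathbb R^d$ set
$$\delta_v(\xi)=\langle v,\xi-z_k\rangle\,\chi\big((\xi-z_k)/r\big).$$
Then $\|\nabla^2\delta_v\|\le C_0|v|/r$ for an absolute constant $C_0$. Also $\nabla\delta_v(\Xi(t))=v$ for $t\in[kh,(k+1)h]$.

The vectors $v$ for which $\delta_v$ changes no evaluation form a subspace of codimension at most $\min(N_k,d)$. Let $P$ be the orthogonal projection onto it. At a time $t$ in the interval, let $A(t)=\{i:\Theta_i\partial_i\Psi(\Xi(t))\ge0\}$. For $i\in A(t)$, certification against $\Psi+\delta_v$ with $v=\eta r\Theta_iPe_i/C_0$ gives $M_i-\lambda_i\ge\eta rP_{ii}/C_0$. Hence
$$\sum_i(M_i-\lambda_i)\ge\frac{\eta r}{C_0}\big(|A(t)|-\min(N_k,d)\big).$$

The left side is the rate of rejected proposals. Stationarity gives $\mathbb E|A(t)|\ge d/2$, and $\sum_kN_k\le9N$ on the event of Lemma 3.3. Integrating in time and using $rh=1$,
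$$\mathbb EN\ge\frac\eta{C_0}\Big(\frac{Wd}2-9\,\mathbb EN-o(Wd)\Big).$$
Rearranging proves the theorem. ∎

## 4. Error-free simulation without certified bounds

**Theorem 4.1.** *For $d\ge8$ there is an exact algorithm that uses only partial derivatives and satisfies*
$$\mathbb EN\le C(1+T)\,d^{19/16}\log d$$
*for every $\Psi\in\mathcal C$, every initial condition and every $T>0$.*

### 4.1. Main idea

Throughout this section,
$$h=d^{-3/16},\qquad\kappa=1/h,\qquad J=\lceil\log_2d^{1/8}\rceil.$$
By (1), only a few partial derivatives can change by more than $\kappa$ between two times at most $h$ apart. We locate them by randomised measurements.

Symmetry of the Hessian makes this possible, because a finite difference of $\partial_k\Psi$ reveals how all the other partial derivatives depend on $\xi_k$. This is efficient for displacements of small $\ell^1$ norm. Motion along $\theta$ has large $\ell^1$ norm, and we treat it through second differences.

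The resulting rate bounds occasionally fail. We arrange that the probability of overlooking a failure is smaller than the probability that the failure causes no switch. This inequality permits an exact correction.

### 4.2. Locating large coordinates

Let $g\in\mathbb R^d$ be an unknown vector, each coordinate of which can be computed with at most three evaluations. Call $i$ *heavy* if $|g_i|\ge\kappa$.

Suppose $b\ge1$ and $|g|\le2b\kappa$. A *sketch of width $b$* for $g$ is a random vector $Z$, computed from $O(1)$ evaluations, such that $\|\mathbb EZ-g\|_\infty\le\kappa/16$ and
$$\mathbb Ee^{u\langle v,Z-\mathbb EZ\rangle}\le e^{Cu^2b^2\kappa^2|v|^2}\qquad\text{for }|u|\le\frac c{b^2\kappa}. \tag{2}$$
Here (2) is required for all $v\in\{-1,0,1\}^d$ with $|v|^2\le\max(1,|g|^2/\kappa^2)$.

Such $v$ satisfy $|v|\le2b$. Thus (2) holds whenever $\langle v,Z\rangle$ has sub-exponential norm $O(b\kappa|v|)$, by the usual bound on moment generating functions (Vershynin, 2018, Section 2.7).

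**Lemma 4.2.** *Given a sketch of width $b$, there is a randomised search of expected cost $O(b^2\log d)$ that returns a set $S$ together with the exact vector $g_S$. For every non-empty set $I$ of heavy coordinates,*
$$\mathbb P(S\cap I=\emptyset)\le d^{-4}\exp(-\|g_I\|_1/\kappa). \tag{3}$$

*Proof.* Let $\bar Z$ be the mean of $\lceil C_1b^2\log d\rceil$ independent sketches. Set $S=\{i:|\bar Z_i|\ge\kappa/4\}$ and evaluate $g_S$.

Take $v=\operatorname{sign}(g_I)$. Then $|v|^2=|I|$ is at most both $|g|^2/\kappa^2$ and $\|g_I\|_1/\kappa$. If $S\cap I=\emptyset$, then $\langle v,\mathbb EZ-\bar Z\rangle\ge\|g_I\|_1/2$. Apply Chernoff's bound, taking $|u|$ in (2) to be a small multiple of $1/(b^2\kappa)$. The probability of this event is at most $d^{-cC_1\|g_I\|_1/\kappa}$. As $\|g_I\|_1\ge\kappa$, a large constant $C_1$ gives (3).

The same argument gives $\mathbb P(|\bar Z_i-\mathbb EZ_i|\ge\kappa/16)\le1/d$ for every $i$. Hence
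$$\mathbb E|S|\le1+\#\{i:|g_i|\ge\kappa/8\}=O(b^2).\qquad ∎$$

### 4.3. Sketches from partial derivatives

Let $F\in C^2(\mathbb R^d)$ with $\|\nabla^2F\|\le4$. Let $\varepsilon=1/(512\sqrt d)$ and $\gamma\sim N(0,I)$, and define
$$\Gamma_F(w,k)=\frac{\partial_kF(w+\varepsilon\gamma)-\partial_kF(w-\varepsilon\gamma)}{2\varepsilon}\,\gamma .$$
With $F_\varepsilon=\mathbb EF(\cdot+\varepsilon\gamma)$, Gaussian integration by parts and the Hessian bound give
$$\mathbb E\Gamma_F(w,k)=\nabla^2F_\varepsilon(w)e_k,\qquad|\nabla F_\varepsilon-\nabla F|\le1/128. \tag{4}$$
The scalar factor in $\Gamma_F$ is an odd $4$-Lipschitz function of $\gamma$, and hence sub-Gaussian. So $\langle v,\Gamma_F\rangle$ has sub-exponential norm $O(|v|)$. Below, each $U$ is a fresh uniform variable on $[0,1]$.

**Lemma 4.3.** *If $b\ge1$ and $\|y\|_1\le b\kappa$, then $\nabla\Psi(w+y)-\nabla\Psi(w)$ has a sketch of width $b$.*

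*Proof.* For $y\neq0$, draw $k$ with probability $|y_k|/\|y\|_1$ and put
$$Z=\|y\|_1\operatorname{sign}(y_k)\,\Gamma_\Psi(w+Uy,k).$$
Its mean is $\nabla\Psi_\varepsilon(w+y)-\nabla\Psi_\varepsilon(w)$, so the bias is at most $1/64$. The sub-exponential bound gives (2). ∎

**Lemma 4.4.** *Let $1\le j\le J$, $s=2^{-j}h$ and $\theta\in\{-1,1\}^d$. Then*
$$g=\nabla\Psi(w+s\theta)-2\nabla\Psi(w)+\nabla\Psi(w-s\theta)$$
*has a sketch of width $b=2^{-j}\sqrt d$.*

*Proof.* Put $R=\sqrt d\,s=2^{-j}d^{1/8}\kappa$, so that $|g|\le2R\le2b\kappa$. We have $g=\nabla D(0)$, where
$$D(x)=\Psi(w+x+s\theta)-2\Psi(w+x)+\Psi(w+x-s\theta),\qquad\|\nabla^2D\|\le4.$$
Let $\alpha=b/d$ and $\ell=\kappa/1000$. Let $X$ have independent coordinates, each equal to $\ell$ or $-\ell$ with probability $\alpha/2$ apiece and to zero otherwise. We estimate $\mathbb E\nabla D(X)$ and $\nabla D(0)-\mathbb E\nabla D(X)$ separately.

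*First term.* Draw $k$ uniformly and set
$$Y=sd\,\theta_k\big[\partial_k\Psi(w+X+Us\theta)-\partial_k\Psi(w+X-Us\theta)\big].$$
Then $\mathbb E[Y\mid X]=D(X)$ and $\mathbb E[Y^2\mid X]\le4R^4$. The second bound holds however large $X$ is, which is the reason for using second differences. Put
$$\tilde Y=Y\,\mathbb 1\{|Y|\le4R^4/\ell^2\},\qquad Z'=\frac{\tilde YX}{\alpha\ell^2}.$$
Truncation changes $\mathbb E[Y\mid X]$ by at most $\ell^2$, and so changes $\mathbb EZ'_i$ by at most $\ell$. The quantity $\mathbb E[D(X)X_i]/(\alpha\ell^2)$ is the expected difference quotient of $D$ between $x_i=-\ell$ and $x_i=\ell$. It is within $8\ell$ of $\mathbb E\partial_iD(X)$. Thus
$$\|\mathbb EZ'-\mathbb E\nabla D(X)\|_\infty\le9\ell.$$

To check (2), let $B=\#\{i:v_iX_i\ne0\}$. This variable is binomial with mean $\alpha|v|^2\le d^{-1/2}d^{1/4}\le1$, so
$$\mathbb E[B^2e^B]\le\mathbb Ee^{3B}-1\le C\alpha|v|^2.$$
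We have $R^4/\alpha=2^{-3j}d\kappa^4\le b^2\kappa^4$, and therefore
$$|\langle v,Z'\rangle|\le|\tilde Y|B/(\alpha\ell)\le Cb^2\kappa B.$$
For $|u|\le c/(b^2\kappa)$, the variable $z=u\langle v,Z'\rangle$ consequently satisfies $|z|\le B$ and
$$\mathbb E[z^2e^{|z|}]\le\frac{4u^2R^4}{\alpha^2\ell^2}\,\mathbb E[B^2e^B]\le Cu^2b^2\kappa^2|v|^2 .$$
Since $e^z\le1+z+z^2e^{|z|}$, the vector $Z'$ satisfies (2).

*Second term.* Independently, draw $k$ uniformly, and draw $X'$ from the law of $X$ conditioned on $X_k\ne0$. Put $Z''=-bX'_k\,\Gamma_D(UX',k)$. Since $b=\alpha d$, (4) gives
$$\mathbb EZ''=-\mathbb E[\nabla^2D_\varepsilon(UX)X]=\nabla D_\varepsilon(0)-\mathbb E\nabla D_\varepsilon(X).$$
The sub-exponential norm of $\langle v,Z''\rangle$ is $O(b\kappa|v|)$, so $Z''$ also satisfies (2).

The sum $Z'+Z''$ satisfies (2) by independence, and its bias is at most $9\ell+1/64\le\kappa/16$. ∎

### 4.4. The algorithm

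The trajectory is generated in blocks. Consider a block that starts at $(\xi,\theta)$ at time zero. Put $G(t)=\nabla\Psi(\xi+t\theta)$ and $t_r=r2^{-J}h$ for $0\le r\le2^J$.

For $1\le j\le J$ and each odd multiple $t\in(0,h)$ of $s_t=2^{-j}h$, let
$$g_t=G(t+s_t)-2G(t)+G(t-s_t).$$
Let $f_r=\nabla\Psi(\Xi(t_r))-G(t_r)$. Repeated midpoint interpolation gives
$$\nabla\Psi(\Xi(t_r))=\Big(1-\frac{t_r}h\Big)G(0)+\frac{t_r}hG(h)-\frac12\sum_t\Big(1-\frac{|t_r-t|}{s_t}\Big)^+g_t+f_r. \tag{5}$$
For each $j$, at most one term of the sum is non-zero.

> **Algorithm 1 (one block).**
>
> 1. Evaluate $G(0)$ and $G(h)$. Apply the search of Lemma 4.2 to every $g_t$.
> 2. Build a *provisional path*, stopping at time $h$ or at its $\lceil dh\rceil$-th switch, whichever comes first. On reaching each $t_r<h$:
>    - (a) Apply the search to $f_r$.
>    - (b) Form $\hat G$ from the right side of (5), replacing each searched vector $g$ by the returned vector $g_S$.
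>    - (c) Until $t_{r+1}$, propose switches at rates $M_i=(\Theta_i\hat G_i+(J+2)\kappa)^+$, and accept them with probability $\min(1,\lambda_i/M_i)$.
> 3. Along the provisional path, sample the first point, if any, of the *excess process*, a Poisson process with rates $(\lambda_i-M_i)^+$. Use the procedure of Lemma 4.5 below.
> 4. If there is such a point, end the block there and switch the corresponding component. Otherwise keep the whole provisional path.

In step 2(a) at most $dh$ switches have occurred. Hence
$$\|\Xi(t_r)-\xi-t_r\theta\|_1\le2dh^2=2d^{7/16}\kappa,$$
and Lemma 4.3 applies with $b=2d^{7/16}$. The expected cost of all searches in a block is therefore at most
$$C\log d\,\Big(\sum_{j=1}^J2^j\cdot4^{-j}d+2^Jd^{7/8}\Big)=O(d\log d). \tag{6}$$

For a searched vector $g$, let $I(g)$ be the set of heavy coordinates that its search failed to return. Say that a *miss* occurs if some $I(g)$ is non-empty. There are at most $4d^{1/8}$ searches, so (3) gives
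$$\mathbb P(\text{miss})\le4d^{1/8}\cdot d\cdot d^{-4}\le d^{-2}. \tag{7}$$

Let $\Delta_i=\sum_g|g_i|\mathbb 1\{i\in I(g)\}$. The bounds $|g_t|\le2\sqrt d\,s_t$ and $|f_r|\le2\sqrt d\,h$ give $\Delta_i\le6\sqrt d$. By (1), (5) and $\sqrt d\,2^{-J}h\le\kappa$, the provisional path satisfies
$$|\partial_i\Psi(\Xi(t))-\hat G_i|\le(J+2)\kappa+\Delta_i.$$
It follows that
$$(\lambda_i-M_i)^+\le\Delta_i,\qquad(M_i-\lambda_i)^+\le2(J+2)\kappa+\Delta_i. \tag{8}$$

### 4.5. Removing the error

A *$p$-coin* is a Bernoulli variable of mean $p$. We use the following case of a theorem of Huber (2016). One procedure, not depending on $p$, turns independent $p$-coins into a $2p$-coin for every $p\le1/4$, and uses a uniformly bounded expected number of them.

**Lemma 4.5.** *Step 3 can be carried out exactly, at an expected cost of $O(d\log d)$ per block.*

*Proof.* Condition on steps 1 and 2. Let $a$ be the probability that the excess process is empty. By (8) and $h=1/\kappa$,
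$$a\ge\exp\Big(-\sum_g\|g_{I(g)}\|_1/\kappa\Big).$$

We use two kinds of experiment. An *audit* repeats every search independently, and *passes* if it finds no heavy coordinate that was missed the first time. Let $q$ be the probability that it passes. Without a miss, $q=a=1$. With a miss, (3) gives
$$q\le a/4.$$
A *direct trial* simulates the excess process by thinning from rate $6\sqrt d$ in every component. Its expected cost is $O(d^{3/2})$, and it supplies an $a$-coin.

Run one audit. If it passes, report that the excess process is empty. If it fails, there has certainly been a miss. In that case report emptiness with probability $(a-q)/(1-q)$. If emptiness is not reported, repeat direct trials until one is non-empty and report its first point.

Emptiness is reported with total probability $a$, so the output has the correct law. The final loop is entered with probability $1-a$, and so contributes at most one trial in expectation.

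It remains to produce a coin of mean
$$\frac{a-q}{1-q}=a(1-\rho),\qquad\text{where }\rho=\frac{q(1-a)}{a(1-q)}\le\frac14 .$$
Toss an $a$-coin, and only if it shows one, toss a $\rho$-coin. To make the latter, draw pairs consisting of an $a$-coin and a $q$-coin until they differ, and return the $q$-coin. This yields a $p$-coin with $p=\rho/(1+\rho)\le1/5$, after at most $4/(3a)$ pairs in expectation. Now
$$\rho=\sum_{k\ge1}2^{-k}(2p)^k,$$
so the product of a geometric number of $2p$-coins is a $\rho$-coin.

The $\rho$-coin is needed only with probability $a$, which cancels the factor $1/a$. By Wald's identity, a miss therefore leads to $O(1)$ further audits and trials in expectation. The cost bound follows from (6) and (7). ∎

*Proof of Theorem 4.1.* Concatenate blocks until time $T$ is reached.

To verify exactness, use the Poisson processes $\Pi_i$ of Section 2.1. Step 2 reads only the points below the predictable curves $M_i$. Given step 2, the points above these curves remain Poisson, and those with $M_i\le u<\lambda_i$ form the excess process. Until the first excess point, the provisional path equals the Zig-Zag path driven by the $\Pi_i$. At that point step 4 makes the correct switch. Each block is thus a Zig-Zag trajectory up to a stopping time, and the strong Markov property gives exactness.

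A block has at most $\lceil dh\rceil$ accepted proposals. By (7) and (8), its expected number of rejected proposals is $O(hdJ\kappa)=O(d\log d)$. With (6) and Lemma 4.5, each block costs $O(d\log d)$ in conditional expectation.

Let $B$ be the number of blocks. They all end before $T+1$. Each lasts for time $h$ or contains a switch, so $\mathbb EB<\infty$ by Lemma 2.1(ii). More precisely, each block lasts for time $h$, or contains at least $dh$ switches, or involves a miss. Hence
$$\mathbb EB\le\frac{T+1}h+\frac{d\,(1+5(T+1)/4)}{dh}+d^{-2}\,\mathbb EB .$$
So $\mathbb EB\le C(1+T)d^{3/16}$, which proves the theorem. ∎

## 5. A lower bound for all algorithms

**Theorem 5.1.** *Let $d$ be sufficiently large, and let $\mathcal F$ consist of the smooth $\Psi$ with $\frac12I\preceq\nabla^2\Psi\preceq I$. Consider an algorithm that evaluates partial derivatives. Suppose that, for every $\Psi\in\mathcal F$, its output is within total variation distance $1/10$ of the Zig-Zag trajectory on $[0,1]$ started from $(0,\mathbf 1)$. Then*
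$$\sup_{\Psi\in\mathcal F}\mathbb EN\ge c\,\frac{d^{13/12}}{\sqrt{\log d}}.$$

### 5.1. Main idea

We hide a short burst in the switching rate of one component during one time window. Checking every component in every window is too expensive. As Section 4 shows, however, the burst leaves traces in the other partial derivatives, and these traces must be masked.

We cannot add independent noise to the answers, because they must all come from a single $\Psi$. Instead we write the burst as an average of pieces, each depending on a small sample of the coordinates, and give every piece an independent Gaussian coefficient. An evaluation of another partial derivative then involves only a small fraction of the pieces.

### 5.2. A random target

Write $d=2m$ and $\xi=(x,y)\in\mathbb R^m\times\mathbb R^m$. For odd $d$, add a coordinate that enters only the quadratic term of (9) below. Set
$$h=m^{-1/12}\sqrt{\log m},\quad n=\lceil m^{1/3}\log^2m\rceil,\quad\tau=hm^{1/6},\quad K=\frac8h,\quad\sigma=K\sqrt{\frac nm}.$$
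There are $W=\lfloor1/(2h)\rfloor$ windows, with centres $t_w=(2w-1)h$.

For $J\in\{1,\dots,m\}^n$ put
$$s_J(y)=\frac1n\sum_{l=1}^ny_{J_l},\qquad q_J(y)=\frac1n\sum_{l=1}^ny_{J_l}^2 .$$
We write $\mathbb E_J$ and $\mathbb P_J$ for the uniform law on these tuples.

Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. To each *cell* $(w,J)$ attach the function
$$\varphi_{w,J}(y)=\beta\Big(\frac{s_J(y)-t_w}h\Big)\,\beta\Big(\frac{q_J(y)}{\tau^2}\Big).$$
The cell is *active* at $y$ if $|s_J(y)-t_w|<h$ and $q_J(y)<\tau^2$. For an inactive cell, $\varphi_{w,J}$ and all its derivatives vanish at $y$. For each $J$, at most one cell is active.

Given vectors $\zeta_{w,J}\in\mathbb R^m$, define
$$A(y)=\sigma m^{-n/2}\sum_{w,J}\zeta_{w,J}\,\varphi_{w,J}(y)\in\mathbb R^m.$$
We call the index $j$ of $A_j$ a *column*. Let $a(t)=40K\sin(t/(40K))$. Let $\psi$ be smooth, with $\psi(t)=t$ for $|t|\le4K$, and with $|\psi|\le5K$, $|\psi'|\le1$ and $|\psi''|\le C/K$. The target is
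$$\Psi(\xi)=\tfrac38|\xi-3\cdot\mathbf 1|^2+\Phi(\xi),\qquad\Phi(x,y)=\sum_{j=1}^ma(x_j)\,\psi(A_j(y)). \tag{9}$$

Under $\mathbb P_0$, the array $\zeta$ is standard Gaussian. Under $\mathbb P_{i,w}$, each $\zeta_{w,J}$ in window $w$ is shifted by $(K/\sigma)m^{-n/2}e_i$. This adds the burst $K\,\mathbb E_J\varphi_{w,J}$ to $A_i$.

**Lemma 5.2.** *For every $y$ there are at most three* principal *windows such that*
$$\sum_{w\text{ not principal}}\mathbb P_J\big((w,J)\text{ is active at }y\big)\le n/m.$$

*Proof.* Denote the summand by $p_w$, and let $J,J'$ be independent. Suppose $|w-w'|\ge2$ and both $(w,J)$ and $(w',J')$ are active. Then the independent symmetric variables $D_l=y_{J_l}-y_{J'_l}$ satisfy $|\sum_lD_l|\ge2nh$ and $\sum_lD_l^2\le4n\tau^2$. Hoeffding's inequality, applied conditionally on the $|D_l|$, gives
$$p_wp_{w'}\le2e^{-nh^2/(2\tau^2)}\le2e^{-(\log m)^2/2}.$$
Take as principal a maximiser of $p_w$ and its neighbours. Every other window has $p_w\le\sqrt2\,e^{-(\log m)^2/4}$. ∎

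**Lemma 5.3.** *Each of the following holds with probability $1-o(1)$, uniformly in $i$ and $w$.*

*(i) Under $\mathbb P_0$ and under $\mathbb P_{i,w}$, we have $\Psi\in\mathcal F$ and $\sup_y|A(y)|^2\le CK^2n\log m$.*

*(ii) Under $\mathbb P_0$, the Zig-Zag process for $\Psi$ makes no switch in $[0,1]$.*

*(iii) Under $\mathbb P_{i,w}$, its probability of making no switch in $[0,1]$ is at most $e^{-4}$.*

*Proof.* For a unit vector $u$, put $\rho_J=|s_J(u)|/h+\sqrt{q_J(u)}/\tau$. The chain rule and Cauchy–Schwarz give $|\partial_u^p\varphi_{w,J}|\le C\rho_J^p$ for $p=0,1,2$. Expanding the moments of an average of $n$ independent variables gives
$$\mathbb E_Js_J(u)^4\le C\Big(\frac1{m^2}+\frac1{mn^3}\Big),\qquad\mathbb E_Jq_J(u)^2\le\frac2{mn}.$$
Since $n^3\ge m$ and $n\tau^4\ge mh^4$, we obtain $\mathbb E_J\rho_J^4\le C(\sqrt m\,h)^{-4}$. Under $\mathbb P_0$, for every unit vector $z$, the Gaussian variable $\langle z,\partial_u^pA(y)\rangle$ therefore has standard deviation at most $C\sigma(\sqrt m\,h)^{-p}$.

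Clipping the coordinates of $y$ to $[-\tau\sqrt n,\tau\sqrt n]$ changes none of these variables, since every cell affected by the clipping is inactive both before and after it. Thus $(y,u,z)$ ranges over a subset of $\mathbb R^{3m}$ of diameter at most $m^C$. On this set the canonical metric of the Gaussian process is at most $m^C$ times the Euclidean one. Dudley's entropy bound and Gaussian concentration (Vershynin, 2018, Theorems 8.1.3 and 5.2.2) now give, with probability $1-o(1)$,
$$\sup_{y,\,|u|=1}|\partial_u^pA(y)|\le C\sigma\sqrt{m\log m}\,(\sqrt m\,h)^{-p},\qquad p=0,1,2. \tag{10}$$
The burst adds at most $CK(\sqrt m\,h)^{-p}$ to the left side. Since $K\le\sigma\sqrt m$, (10) also holds under $\mathbb P_{i,w}$.

The case $p=0$ is the bound on $|A|$ in (i). Differentiating (9) twice and using (10), with suprema over $y$ and unit $u$,
$$\|\nabla^2\Phi\|\le\frac18+2\sup|\partial_uA|+C\sup|\partial_uA|^2+40K\sqrt m\,\sup|\partial_u^2A|=\frac18+O\big((\log m)^{-1/2}\big).$$
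Here we used $\sigma/h=O(m^{-1/6})$ and $K\sigma/h^2=O(1/\log m)$. The quadratic term in (9) has Hessian $\frac34I$, so (i) follows.

Until its first switch, the process follows the line $t\mathbf 1$. For $t\in[0,1]$, each partial derivative of the quadratic term on this line lies in $[-\frac94,-\frac32]$. The second factor of $\varphi_{w,J}$ equals one near the line.

Work under $\mathbb P_0$. Within a given window, each of $A_j(t\mathbf 1)$ and $\sum_j\partial_kA_j(t\mathbf 1)$ is a bounded deterministic function of $t$ times a single centred Gaussian variable. Its standard deviation is $O(\sigma/h)=O(m^{-1/6})$. There are $2mW$ such variables, so with probability $1-o(1)$ all these functions are bounded by one. Then every partial derivative of $\Psi$ is negative along the line, which gives (ii).

Under $\mathbb P_{i,w}$, the same bound gives $|A_i(t\mathbf 1)-K|\le1$ for $|t-t_w|\le h/2$. The switching rate of $x_i$ is at least $K/2$ there. The probability of no switch is thus at most $e^{-Kh/2}=e^{-4}$. ∎

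### 5.3. The effect of truncation

Stop the algorithm after $N_0=\lfloor mW/5000\rfloor$ evaluations, and write $y^t$ for the $y$-part of its $t$-th evaluation point.

The truncation $\psi$ keeps the Hessian bounded, but it makes the answers non-linear in $\zeta$. We show that the algorithm can reach the non-linear range in only a few columns.

We repeatedly use the following property of a standard Gaussian vector. Suppose it is measured along orthonormal directions, each chosen in the light of earlier results. Then the results are independent $N(0,1)$ variables, and the unmeasured component is conditionally standard Gaussian on the orthogonal complement.

**Lemma 5.4.** *Let $D_t=\{j:|A_j(y^t)|>K\}$. With $\mathbb P_0$-probability $1-o(1)$,*
$$\Big|\bigcup_tD_t\Big|\le CWn^2\log^2m=o(m).$$

*Proof.* Condition on the algorithm's random numbers. On the event of Lemma 5.3(i), every $D_t$ has size at most $r=\lceil Cn\log m\rceil$.

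Fix any deterministic sequence $(D'_t)_{t\le N_0}$ of sets of size at most $r$. Replay the algorithm as follows. At step $t$, observe $A_j(y^t)$ for each $j\in D'_t$, and compute the answer as though $\psi$ were the identity in all other columns. This requires one further linear functional of $\zeta$.

The replay thus observes at most $N_0(r+1)$ adaptively chosen linear functionals. The squared norm $Q$ of the projection of $\zeta$ onto their span is dominated by a $\chi^2$ variable with that many degrees of freedom. Hence
$$\mathbb P_0(Q>s)\le2^{N_0(r+1)/2}e^{-s/4}.$$
There are at most $(m+1)^{rN_0}$ sequences. So with probability $1-o(1)$, $Q\le CN_0r\log m$ for all of them simultaneously.

For the sequence $D'_t=D_t$, the replay is the true run. For each $j\in\bigcup_tD_t$, choose one $t$ with $j\in D_t$. The functionals $\zeta\mapsto A_j(y^t)$ so chosen are observed, are mutually orthogonal, and have norm at most $\sigma$. Bessel's inequality gives
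$$Q\ge\Big|\bigcup_tD_t\Big|\,\frac{K^2}{\sigma^2}=\Big|\bigcup_tD_t\Big|\,\frac mn .$$
As $N_0\le mW$, the stated bound follows. It is $m^{3/4}$ up to logarithms, and hence $o(m)$. ∎

### 5.4. A linear surrogate

We next answer the algorithm's requests using linear measurements of individual cells. Each cell carries a subspace $V_{w,J}\subseteq\mathbb R^m$, initially zero, with orthogonal projection $P_{w,J}$. To *measure* the cell along $v$ is to observe $\langle v,\zeta_{w,J}\rangle$ and add $v$ to its subspace. To *expose* column $j$ is to measure every cell along $e_j$. Let $\hat A$ denote $A$ with each $\zeta_{w,J}$ replaced by the known vector $P_{w,J}\zeta_{w,J}$.

A request at $(x,y)$ is handled as follows.

1. While some unexposed column has $|\hat A_j(y)|>2K$, expose it and update $\hat A$.
2. If $\partial_{x_j}\Psi$ is requested, measure along $e_j$ all active cells and all cells in the principal windows of $y$. This determines $A_j(y)$. Return the true answer.
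3. If $\partial_{y_k}\Psi$ is requested, put $v_j=a(x_j)\psi'(A_j(y))$ for exposed $j$, and $v_j=a(x_j)$ otherwise. Measure along $v$ every active cell whose tuple contains $k$. This determines $\langle v,\partial_kA(y)\rangle$. Return the answer with this number in place of $\partial_{y_k}\Phi$.

The record of this run contains the following amount of information about the burst $(i,w)$:
$$\Lambda_{i,w}=\frac{K^2}{\sigma^2}\,\mathbb E_J|P_{w,J}e_i|^2=\frac mn\,\mathbb E_J|P_{w,J}e_i|^2,$$
where the projections are those at the end of the run. This is the squared norm of the measured part of the shift defining $\mathbb P_{i,w}$.

**Lemma 5.5.** *Under $\mathbb P_0$ and under each $\mathbb P_{i,w}$, the surrogate run equals the true run with probability $1-o(1)$. Moreover,*
$$\mathbb E_0\sum_{i,w}\min(\Lambda_{i,w},1)\le4N_0+o(mW).$$

*Proof.* The condition in step 1 is inspected at most $N_0+m$ times. At each inspection, $A_j(y)-\hat A_j(y)$ is conditionally Gaussian with variance at most $\sigma^2$. Its conditional mean is zero under $\mathbb P_0$. Under $\mathbb P_{i,w}$ the mean is
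$$K\,\mathbb E_J\big[(I-P_{w,J})_{ji}\,\varphi_{w,J}(y)\big]\in[-K,K].$$
A deviation from the mean by more than $K$ has probability at most $2e^{-m/(2n)}$. With probability $1-o(1)$, no such deviation occurs in any column at any inspection.

On that event, every column left unexposed by step 1 has $|A_j(y)|\le4K$. Then $\psi'(A_j(y))=1$, so all answers are true. Under $\mathbb P_0$, every exposed column also belongs to some $D_t$. By Lemma 5.4, the number $X$ of exposed columns satisfies $\mathbb E_0X=o(m)$.

Let $S_w$ consist of the exposed columns, together with the columns requested in step 2 at a point for which $w$ was principal. Then
$$\sum_w|S_w|\le3N_0+WX.$$
The space $V_{w,J}$ is spanned by $\{e_j:j\in S_w\}$ and some number $\nu_{w,J}$ of further vectors. Taking the trace of its projection gives
$$\sum_{i\notin S_w}|P_{w,J}e_i|^2\le\nu_{w,J}.$$
Each request adds at most $n/m$ to $\sum_w\mathbb E_J\nu_{w,J}$. In step 2 this is Lemma 5.2. In step 3 it holds because $J$ contains $k$ with probability at most $n/m$, and each $J$ has at most one active cell. Therefore $\sum_w\sum_{i\notin S_w}\Lambda_{i,w}\le N_0$. Adding $\sum_w|S_w|$ for the remaining pairs proves the claim. ∎

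*Proof of Theorem 5.1.* Suppose that $\mathbb EN\le N_0/10$ for every $\Psi\in\mathcal F$. Let $B$ be the event that the surrogate run finishes within $N_0$ evaluations and outputs a trajectory without switches. Lemmas 5.3 and 5.5, Markov's inequality and the assumed accuracy give
$$\mathbb P_0(B)\ge0.8-o(1),\qquad\mathbb P_{i,w}(B)\le e^{-4}+0.1+o(1)\quad\text{for all }i,w. \tag{11}$$

By Lemma 5.5, there is a pair $(i,w)$ for which $\Lambda=\Lambda_{i,w}$ satisfies $\mathbb E_0\min(\Lambda,1)\le10^{-3}$. Hence $\mathbb P_0(\Lambda>0.02)\le0.05$.

Orthonormalise the surrogate's measurement directions in the order in which they are used. Let $\omega_l$ be the results and let $\delta_l$ be the corresponding components of the shift, so that $\sum_l\delta_l^2=\Lambda$. With $Z=\sum_l\delta_l\omega_l$, the likelihood ratio of the record under $\mathbb P_{i,w}$ relative to $\mathbb P_0$ is $e^{Z-\Lambda/2}$.

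Each $\delta_l$ is determined by the past, so $\mathbb E_0e^{-uZ-u^2\Lambda/2}=1$ for every $u$. Taking $u=25$,
$$\mathbb P_0(Z\le-0.5,\ \Lambda\le0.02)\le e^{-6.25}<0.01.$$
Consequently, for large $m$,
$$\mathbb P_{i,w}(B)\ge e^{-0.51}\big(0.8-0.05-0.01-o(1)\big)>0.4.$$
This contradicts (11). Some $\Psi\in\mathcal F$ therefore has $\mathbb EN>N_0/10\ge c\,d^{13/12}/\sqrt{\log d}$. ∎

## 6. Discussion

Let $\mathcal N(d)$ be the least expected number of partial derivatives needed to simulate one unit of time exactly, in the worst case over $\Psi\in\mathcal C$ and over initial conditions. For large $d$, Theorems 4.1 and 5.1 give
$$c\,\frac{d^{13/12}}{\sqrt{\log d}}\le\mathcal N(d)\le C\,d^{19/16}\log d.$$
Certified thinning costs of order $d^{5/4}$. Thus BFR's Algorithm 2 is optimal, up to a constant, within the framework for which it was designed. Leaving that framework saves a power of the dimension without sacrificing exactness, but some polynomial overhead relative to the number of switches must remain.

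These statements count evaluations of an otherwise unknown function. Structure such as sparsity of the Hessian can make simulation much cheaper. The lower bounds concern the trajectory, and do not bound the cost of sampling from $\pi$ by other means. Algorithm 1 has large constants and evaluates derivatives away from the trajectory, where cached quantities may be of no use. We make no claim that it is faster in practice.

The main open problem is to close the gap between $13/12$ and $19/16$. The target in Theorem 5.1 is also tailored to the initial condition, and we have not shown that every exact algorithm has superlinear cost from a stationary start. Finally, sub-sampling changes both the switching rates and the information in one evaluation, so the corresponding questions for BFR's sub-sampled processes need a separate analysis.
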